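\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Minimax Convergence Rate of Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectral clustering applies $K$-means to the leading eigenvectors of a graph Laplacian. For $n$ points drawn from a positive Lipschitz density on a closed submanifold of dimension $d\ge2$, we determine how fast its output approaches the limiting partition. The fraction of mislabeled points is at most $n^{-2/(d+2)}$ up to a logarithmic factor. No procedure has a better worst-case exponent, even if it knows the manifold. We assume no margin condition and no separation between clusters. Apart from an eigengap, the only hypothesis is quadratic growth of the limiting $K$-means cost, and we prove that it holds almost surely after an arbitrarily small random perturbation of the density.
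\end{abstract}

\maketitle

\section{Introduction}

Spectral clustering~\cite{SM,NJW} has two stages. The data are embedded by eigenvectors of a graph Laplacian, and the embedded points are grouped by $K$-means. Its large-sample theory began with von Luxburg et al.~\cite{LBB}, who treated a fixed bandwidth. Garc\'ia Trillos and Slep\v{c}ev~\cite{GS} proved that the output converges to a partition of the underlying domain when the bandwidth tends to zero suitably. Their argument is based on compactness and gives no rate. Wang~\cite{Wang} obtained a rate for the eigenvectors on a manifold, and asked for the rate of the clustering itself, pointing to the $K$-means step as the missing ingredient.

The first stage has since been studied in depth~\cite{GGHS,CGT,DWW,CW}. For Lipschitz densities, the spectral rate in~\cite{GGHS} is $n^{-1/(2d)}$ up to logarithms. For smoother densities, Garc\'ia Trillos et al.~\cite{GLV} reached $n^{-2/(d+4)}$, which is minimax for eigenpairs in $H^1$. Armstrong and Venkatraman~\cite{AV} found optimal rates for point clouds of constant intensity in Euclidean domains. Chaubet and Divol~\cite{CD} found minimax rates for eigenfunctions on a known manifold by plug-in methods. For the full algorithm, error bounds are available in models with planted or well separated groups~\cite{LR,LZZ,SWY,GHH}, where the ideal embedding is concentrated near $K$ points. For a general density we know only of consistency results~\cite{GS,GJSS}.

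Two difficulties arise in the general case. First, the embedded data form a continuum, so many points may lie close to a cluster boundary. Second, the $K$-means cost may be flat at its minimum, so a small error in the embedding may move the centers far. The $K$-means literature excludes these phenomena by a margin condition~\cite{Levrard} or a positive definite Hessian~\cite{Pollard}. Here the distribution being clustered is the image of the density under its own eigenfunctions. It cannot be prescribed freely, and it is not clear how often such conditions hold.

In this paper we resolve both difficulties and find the optimal exponent. The standard algorithm, with a Gaussian kernel, has error $n^{-2/(d+2)}$ up to logarithms whenever the limiting cost grows quadratically (Theorem~\ref{thm:upper}). The margin bound needed for this turns out to follow from optimality of the centers. Quadratic growth holds for generic densities (Theorem~\ref{thm:generic}). Finally, no procedure improves the exponent (Theorem~\ref{thm:lower}). The rate is the square of the rate $n^{-1/(d+2)}$ for estimating a Lipschitz density.

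\section{Background}

\subsection{Graph Laplacian}
Let $M\subset\R^D$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$. Let $x_1,\dots,x_n$ be independent samples from $P=p\,d\vol$, with empirical measure $P_n$. Put
$$
k_h(x,y)=(\pi h^2)^{-d/2}e^{-|x-y|^2/h^2},\qquad \tau=h^2/4,\qquad \ell=\log(1/h).
$$
Let $\mathbf K=(k_h(x_i,x_j))_{i,j}$, let $\mathbf D$ be the diagonal matrix of its row sums, and let $\mathbf L=I-\mathbf D^{-1/2}\mathbf K\mathbf D^{-1/2}$. We write the eigenvalues of $\mathbf L$ as $0=\tau\hat\lambda_1<\tau\hat\lambda_2\le\cdots$. As in~\cite{LBB,Wang}, we also use the operator
$$
T_nu(x)=\int k_h(x,y)u(y)\,dP_n(y)\Big/\int k_h(x,y)\,dP_n(y),\qquad x\in M.
$$
The limiting operator is
$$
\LL f=-p^{-2}\dv(p^2\nabla f)=-\Delta f-2\nabla\log p\cdot\nabla f .
$$
It is self-adjoint in $L^2(\mu)$, where $\mu$ is the probability measure proportional to $p^2\,d\vol$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$, with orthonormal eigenfunctions $\phi_1=1,\phi_2,\dots$.

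\subsection{Spectral Clustering}
Fix integers $m,K\ge2$, and let $G$ be one of the following maps on $\R^{m-1}$:
$$
G(y)=y,\qquad\text{or}\qquad G(y)=(1,y)/\sqrt{1+|y|^2}.
$$
The first gives the random walk version of the algorithm~\cite{SM}. The second gives the row normalization of Ng, Jordan and Weiss~\cite{NJW}.

\begin{algorithm}[H]
\caption{Spectral clustering}\label{alg}
\begin{algorithmic}[1]
\STATE Compute orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_m$ for the $m$ smallest eigenvalues of $\mathbf L$.
\STATE Set $u_a(x_i)=\mathbf v_a(i)/\mathbf v_1(i)$ and $\hat F=G(u_2,\dots,u_m)$.
\STATE Choose $\hat c_1,\dots,\hat c_K$ in the convex hull of the points $\hat F(x_i)$ so as to minimize $\sum_i\min_j|\hat F(x_i)-\hat c_j|^2$.
\STATE Return for each $i$ the index $\hat g_i$ of a center nearest to $\hat F(x_i)$.
\end{algorithmic}
\end{algorithm}

To describe the limit, let $\Phi=(\phi_2,\dots,\phi_m)$ and $F=G(\Phi)$. For centers $\cc=(c_1,\dots,c_K)$ put
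$$
\rho_\cc(y)=\min_j|y-c_j|^2,\qquad W(\cc)=\int\rho_\cc(F)\,dP ,
$$
and let $g_\cc(x)$ be the smallest index of a center nearest to $F(x)$. Minimizers $\cc^*$ of $W$ are called \emph{optimal}. If $\lambda_m<\lambda_{m+1}$, the partitions defined by the $g_{\cc^*}$ do not depend on the choice of $\Phi$, since an orthogonal change of $\Phi$ changes $F$ by an isometry. The error of a labeling $\hat g$ of the sample is
$$
\err_p(\hat g)=\min_{\cc^*\text{ optimal}}\ \frac1n\#\{i:\hat g_i\ne g_{\cc^*}(x_i)\}.
$$

Write $|\cc-\cc'|=\max_j|c_j-c_j'|$, and let $\dist(\cc,\cc')$ be its minimum over permutations of the centers. Call $\cc$ \emph{admissible} if $\max_j|c_j|\le\|F\|_\infty+1$. Let $\kappa(p)$ be the largest $\kappa\in[0,1]$ such that, for an optimal $\cc^*$,
\begin{equation}\label{eq:kappa}
W(\cc)-W(\cc^*)\ge\kappa\dist(\cc,\cc^*)^2\quad\text{for all admissible }\cc .
\end{equation}
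We call $p$ \emph{stable} if $\kappa(p)>0$. Pollard's conditions~\cite{Pollard}, a unique optimum with positive definite Hessian, imply stability.

\subsection{Notation}\label{sec:notation}
The norm of $L^r(M,\vol)$ is $\|\cdot\|_r$. For $r\in\{1,\infty\}$ we set
\begin{gather*}
\|f\|_{r,J}=\sum_{j=0}^Jh^j\|\nabla^jf\|_r,\qquad
[f]_r=\|f\|_r+\|\nabla f\|_r+\|\nabla^2f\|_{r,2d},\\
\|f\|_*=\|f\|_1+\|\Delta f\|_1 .
\end{gather*}
Let $H_t=e^{t\Delta}$. It decays exponentially on functions of mean zero, and
\begin{equation}\label{eq:heat}
\|\nabla^jH_tf\|_r\le C_jt^{-j/2}\|f\|_r\ \ (t\le1),\qquad \Lip(H_tf)\le\min(C,e^{Ct})\Lip(f).
\end{equation}
Inserting this in $H_sf=H_tf-\int_s^tH_{t'}\Delta f\,dt'$ gives, for $t\le1$,
\begin{equation}\label{eq:interp}
\|\nabla f\|_r\le C\sqrt t\,\|\Delta f\|_r+\frac C{\sqrt t}\|f\|_r,\qquad
[H_\tau f]_r\le C\ell\,(\|f\|_r+\|\Delta f\|_r).
\end{equation}
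We also use
\begin{equation}\label{eq:kernel}
\begin{gathered}
h^{i+j}|\nabla_x^i\nabla_y^jk_h|\le C_{i,j}h^{-d}e^{-|x-y|^2/(2h^2)},\\
\int h^j|\nabla_x^j(k_h-H_\tau)(x,y)|\Big(1+\frac{|x-y|}h\Big)dy\le C_jh .
\end{gathered}
\end{equation}
The second bound follows from the short-time expansion of the heat kernel and its derivatives~\cite[Theorem~2.30]{BGV}, since $\dist_M(x,y)^2=|x-y|^2+O(|x-y|^4)$.

\section{Main results}

\subsection{Convergence Rate}

\begin{assumption}\label{assum}
The density belongs to the class $\PP$ of positive densities with $\Lip(\log p)\le A$ and $\lambda_{m+1}-\lambda_m\ge\gamma$, where $A,\gamma>0$ are fixed.
\end{assumption}

We call $p$ \emph{interior} if both inequalities are strict. Every positive Lipschitz density with $\lambda_m<\lambda_{m+1}$ is interior for suitable $A$ and $\gamma$. Unless stated otherwise, constants depend only on $M,m,K,A,\gamma$.

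\begin{theorem}\label{thm:upper}
There are $C,h_0>0$ with the following property. Let $p\in\PP$ be stable, $n\ge2$, $h\le h_0$ and $nh^{d+2}\ge\log n$. Then, with probability at least $1-2n^{-2}$, the output of Algorithm~\ref{alg} satisfies
$$
\err_p(\hat g)\le\frac{C}{\kappa(p)}\,h^2\log^3(1/h).
$$
\end{theorem}

\subsection{Stability}
Fix smooth functions $e_1,e_2,\dots$ with $\|e_i\|_{C^1}\le1$ whose span is dense in $C^1(M)$. Let $z_i$ be uniform on $M$ and $\omega_i$ uniform on $[-1,1]$, all independent. The random function
$$
Z(x)=\sum_{i\ge1}2^{-i}\big(|x-z_i|+\omega_ie_i(x)\big)
$$
has Lipschitz constant at most $2$.

\begin{theorem}\label{thm:generic}
Let $p_0\in\PP$ be interior. For every sufficiently small $\eps>0$, the density proportional to $p_0e^{\eps Z}$ is almost surely stable.
\end{theorem}

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Suppose that $\PP$ has an interior element. There are $\kappa_0,\alpha>0$ such that, for all large $n$,
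$$
\inf_{\hat g}\ \sup_{p\in\PP,\ \kappa(p)\ge\kappa_0}\mathbb P_p\big(\err_p(\hat g)\ge\alpha\,n^{-2/(d+2)}\big)\ge\frac12 .
$$
The infimum is over all procedures that label the sample, including those that know $M$.
\end{theorem}

Taking $h=(\log n/n)^{1/(d+2)}$ in Theorem~\ref{thm:upper}, we obtain the following.

\begin{corollary}
Under the hypothesis of Theorem~\ref{thm:lower}, let $\kappa_0>0$ be small and $n$ large. Over $\{p\in\PP:\kappa(p)\ge\kappa_0\}$, the worst-case expected error of every procedure is at least $\frac\alpha2n^{-2/(d+2)}$, and that of Algorithm~\ref{alg} is at most $C\kappa_0^{-1}n^{-2/(d+2)}\log^4n$.
\end{corollary}

A uniform rate does require a lower bound on $\kappa(p)$. Take $M=\mathbb S^d$ and $m=d+2$. Theorem~\ref{thm:generic} gives stable densities $p_l$ tending to the uniform one. By compactness and Lemma~\ref{lm:margin}, a subsequence of their optimal labelings converges in measure to a labeling $g$ with $K$ cells of positive volume. For some rotation $O$ near the identity, $g\circ O$ is not a relabeling of $g$. For fixed $n$, samples from $p_l$ and $p_l\circ O$ become indistinguishable as $l\to\infty$. Hence the worst-case error over all stable densities does not tend to zero, for any procedure.

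\section{Proof of Theorem~\ref{thm:upper}: The Upper Bound}

We first record three facts used throughout.
\begin{itemize}
\item The class $\PP$ is compact for uniform convergence, and the eigenvalues are continuous in $p$ by the min-max principle.
\item For $2\le s<\infty$, the resolvent $R=(\LL+1)^{-1}$ is bounded from $L^s$ to $W^{2,s}$, uniformly over $\PP$. So if $p_l\to p$ in $\PP$, a subsequence of the maps $\Phi_l$ converges in $C^1$ to a valid choice of $\Phi$, and limits of optimal centers are optimal.
\item The set $F(M)$ is connected and is not a point. Therefore optimal centers are distinct and have cells of positive mass. By compactness, $|c_i^*-c_j^*|\ge1/C$ for $i\ne j$.
\end{itemize}

The proof has four steps. The first three bound the eigenvector error uniformly by $Ch^2\ell^3$. Pointwise consistency of the graph Laplacian is not available under our assumptions. We use its weak form instead, with a duality argument of the Aubin--Nitsche type from finite element theory. The fourth step treats $K$-means.

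\subsection{Step I: The Empirical Measure at Scale $h$}
Let $\bar p=H_\tau p$. Then $\|p-\bar p\|_\infty\le Ch$ and $\|\nabla^j\bar p\|_\infty\le C_jh^{1-j}$ for $j\ge1$. Put $\zeta=P_n-\bar p\,d\vol$ and $B=(I-h^2\Delta)^d$.

\begin{lemma}\label{lm:disc}
With probability at least $1-n^{-2}$, the function $\xi=B^{-1}\zeta$ satisfies $\|\xi\|_\infty\le Ch$, and $\xi=\dv Y$ for a vector field with $\|Y\|_\infty\le Ch^2\ell$. In particular, for smooth $f$,
\begin{equation}\label{eq:disc}
\Big|\int f\,d\zeta\Big|\le C\min\big(h\|f\|_{1,2d},\ h^2\ell\,\|\nabla f\|_{1,2d}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_0=B^{-1}(P_n-P)$, $0\le t\le1$ and $\varrho=h+\sqrt t$. We have $B^{-1}=\frac1{(d-1)!}\int_0^\infty s^{d-1}e^{-s}H_{sh^2}\,ds$. So the kernel of $H_tB^{-1}$ is a probability density, bounded by $C\varrho^{-d}$, with gradient bounded by $Ch^{-d-1}$. Apply Bernstein's inequality on a net of $M$ of size $n^C$, for $t=0$ and for dyadic $t\in[h^2,1]$. With the stated probability,
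$$
\|H_t\xi_0\|_\infty\le C\Big(\frac{\log n}{n\varrho^d}\Big)^{1/2}\le Ch\Big(\frac h\varrho\Big)^{d/2}\le\frac{Ch^2}{h+\sqrt t}.
$$
This extends to all $t\in[0,1]$ because $H_t$ is a contraction. Now $\xi=\xi_0+B^{-1}(p-\bar p)$, so $\|\xi\|_\infty\le Ch$, and $\xi$ is the divergence of
$$
Y=-\int_0^\infty\nabla H_t\xi_0\,dt-\int_0^\tau\nabla B^{-1}H_tp\,dt .
$$
By~\eqref{eq:heat}, $\|Y\|_\infty\le C\int_0^1t^{-1/2}h^2(h+\sqrt t)^{-1}dt+Ch^2\le Ch^2\ell$. Finally, $\int f\,d\zeta=\int\xi\,Bf=-\int Y\cdot\nabla Bf$.
\end{proof}

Steps II and III are deterministic on the event of Lemma~\ref{lm:disc}.

\subsection{Step II: Regularity of the Eigenvectors}
The vector $u_a$ is an eigenvector of $\mathbf D^{-1}\mathbf K$. If $\tau\hat\lambda_a<1$, it extends to a smooth function on $M$ with $T_nu_a=(1-\tau\hat\lambda_a)u_a$.

\begin{lemma}\label{lm:reg}
If $T_nu=(1-\tau\hat\lambda)u$ and $0\le\hat\lambda\le\lambda_m+\gamma$, then $[u]_\infty\le C\ell\|u\|_\infty$.
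\end{lemma}

\begin{proof}
Let $J=2d$. We claim that every smooth $u$ satisfies
\begin{equation}\label{eq:TH}
\|(T_n-H_\tau)u\|_{\infty,J+2}\le Ch^2\|\nabla u\|_{\infty,J}.
\end{equation}
Fix $x_0$. Both operators preserve constants, so we may assume $u(x_0)=0$ and $\|\nabla u\|_{\infty,J}=1$. Then $|u(y)|\le C|y-x_0|$ and $h^j|\nabla^ju|\le h$ for $1\le j\le J$. Write $P_n=\bar p(x_0)\,d\vol+(\bar p-\bar p(x_0))\,d\vol+\zeta$. By~\eqref{eq:kernel} and the first bound in~\eqref{eq:disc},
$$
\int k_h(\cdot,y)u(y)\,dP_n(y)=\bar p(x_0)H_\tau u+O(h^2),\qquad \int k_h(\cdot,y)\,dP_n(y)=\bar p(x_0)+O(h),
$$
and $H_\tau u=O(h)$. Here each $O(\cdot)$ bounds $h^j\nabla^j$ of the term at $x_0$, for all $j\le J+2$. Taking the quotient proves~\eqref{eq:TH}.

Now let $u$ be as in the statement, and put $f=\tau^{-1}(u-H_\tau u)$. Then
$$
f=\tau^{-1}(T_n-H_\tau)u+\frac{\hat\lambda}{1-\tau\hat\lambda}T_nu ,
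$$
so~\eqref{eq:TH} and~\eqref{eq:heat} give $\|f\|_{\infty,J+2}\le C(\|u\|_\infty+\|\nabla u\|_{\infty,J})$. If $t\le1$ is a positive multiple of $\tau$, then $u=H_tu+\tau\sum_{0\le i<t/\tau}H_{i\tau}f$. We estimate the term $i=0$ directly and the others by~\eqref{eq:heat}:
\begin{align*}
\|\nabla u\|_{\infty,J}&\le Ct^{-1/2}\|u\|_\infty+Ct^{1/2}\|f\|_{\infty,J+2},\\
\|\nabla^2u\|_{\infty,J}&\le Ct^{-1}\|u\|_\infty+C\ell\,\|f\|_{\infty,J+2}.
\end{align*}
Take $t$ comparable to a small constant. The first line gives $\|\nabla u\|_{\infty,J}\le C\|u\|_\infty$, and the second finishes the proof.
\end{proof}

\subsection{Step III: Convergence Rate of the Eigenvectors}
Define
\begin{align*}
\mathcal E_n(u,\psi)&=\frac1{2\tau}\iint k_h(x,y)(u(x)-u(y))(\psi(x)-\psi(y))\,dP_n(x)dP_n(y),\\
\mathcal M_n(u,\psi)&=\iint k_h(x,y)u(x)\psi(x)\,dP_n(x)dP_n(y).
\end{align*}
The eigenvectors satisfy
\begin{equation}\label{eq:weak}
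\mathcal E_n(u_a,\psi)=\hat\lambda_a\mathcal M_n(u_a,\psi),\qquad \mathcal M_n(u_a,u_b)=\delta_{ab}\mathcal M_n(1,1).
\end{equation}

\begin{lemma}\label{lm:cons}
For all smooth $u$ and $\psi$,
$$
\Big|\mathcal E_n(u,\psi)-\int\nabla u\cdot\nabla\psi\,p^2\Big|+\Big|\mathcal M_n(u,\psi)-\int u\psi\,p^2\Big|\le Ch^2\ell\,[u]_\infty[\psi]_1 .
$$
\end{lemma}

\begin{proof}
Assume $[u]_\infty=[\psi]_1=1$. Then $\|\psi\|_\infty\le Ch^{-d}$ by the Sobolev inequality. At an exponentially small cost we may therefore multiply $k_h$ by a smooth cutoff in $\dist_M(x,y)$ at a small fixed radius. Call the resulting symmetric integrand of $\mathcal E_n$ $Q(x,y)$, and let $q(x)=\int Q(x,y)\bar p(y)\,dy$. Then
\begin{equation}\label{eq:three}
\iint Q\,dP_ndP_n=\int q\bar p+2\int q\,d\zeta+\iint\xi(x)\xi(y)B_xB_yQ\,dx\,dy .
\end{equation}

Let $\varphi_t$ be the geodesic flow on $TM$. It preserves $|v|$ and the measure $dx\,dv$. Regard $U(x,v)=du_x(v)$, $\Psi(x,v)=d\psi_x(v)$ and $\bar p$ as functions on $TM$. For $y=\exp_x(hv)$ we have $u(y)-u(x)=h\int_0^1U\circ\varphi_{sh}\,ds$, and likewise for $\psi$. Together with~\eqref{eq:kernel}, this shows that $\iint|B_xB_yQ|\le C$. The last term of~\eqref{eq:three} is thus $O(h^2)$.

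The same substitution gives
$$
q(x)=2\int_0^1\!\!\int_0^1\!\!\int_{T_xM}a_h(x,v)\,(U\circ\varphi_{sh})(\Psi\circ\varphi_{s'h})(\bar p\circ\varphi_h)\,dv\,ds\,ds',
$$
where $a_h$ is $h^dk_h(x,\exp_xhv)$ times the cutoff and the Jacobian of $\exp_x$. In a local orthonormal frame, the $x$-derivatives of $a_h$ of any fixed order are $O(e^{-|v|^2/C})$. Moreover $|a_h-a_0|\le Ch^2e^{-|v|^2/C}$ with $a_0=\pi^{-d/2}e^{-|v|^2}$. For each of $U,\Psi,\bar p$, the first derivative is bounded (in $L^1$ for $\Psi$, and up to powers of $|v|$), and each further derivative costs $h^{-1}$. Hence $\|\nabla q\|_{1,2d}\le C$, and $\int q\,d\zeta=O(h^2\ell)$ by~\eqref{eq:disc}.

Up to $O(h^2)$, the term $\int q\bar p$ is the average over $s,s'$ of $I(h)$, where
$$
I(t)=2\int_{TM}a_0\,(U\circ\varphi_{st})(\Psi\circ\varphi_{s't})(\bar p\circ\varphi_t)\,\bar p .
$$
The substitution $v\mapsto-v$ shows that $I$ is even. In $I''$, whenever two derivatives along the flow fall on the same factor, we move one of them to the other factors by integration by parts. Each of the four factors is then differentiated at most once, so $|I''|\le C$. Thus $I(h)=I(0)+O(h^2)$, and $I(0)=\int\nabla u\cdot\nabla\psi\,\bar p^2$.

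Finally, $p-\bar p$ is the divergence of a field of size $O(h^2)$, and $(p+\bar p)\nabla u\cdot\nabla\psi$ is bounded in $W^{1,1}$. So replacing $\bar p^2$ by $p^2$ costs $O(h^2)$. The proof for $\mathcal M_n$ is the same after symmetrizing its integrand: the factor $2(U\circ\varphi_{sh})(\Psi\circ\varphi_{s'h})$ becomes $\frac12(u\psi+(u\psi)\circ\varphi_h)$.
\end{proof}

The next lemma is also used in the lower bound.

\begin{lemma}\label{lm:quasi}
Let $p\in\PP$ and let $\eta$ be sufficiently small. Let $u_1=1,u_2,\dots,u_m$ be smooth and $0\le\hat\lambda_a\le\lambda_m+\gamma/2$. Suppose that, for all $a,b\le m$ and $\psi\in W^{2,2}$,
\begin{gather*}
\Big|\int(\nabla u_a\cdot\nabla\psi-\hat\lambda_au_a\psi)\,d\mu\Big|\le\eta\|u_a\|_\infty\|\psi\|_*,\\
\Big|\int u_au_b\,d\mu-\delta_{ab}\Big|\le\eta\|u_a\|_\infty\|u_b\|_\infty .
\end{gather*}
Then $\|(u_2,\dots,u_m)-O\Phi\|_\infty\le C\eta$ for some orthogonal matrix $O$.
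\end{lemma}

\begin{proof}
The resolvent $R$ is a contraction of $L^1(\mu)$. The first inequality of~\eqref{eq:interp}, with $t$ small, absorbs the first-order term of $\LL$ and gives $\|Rf\|_*\le C\|f\|_1$. Taking $\psi=Rf$ with $f$ bounded, we find by duality that
$$
u_a=(\hat\lambda_a+1)Ru_a+r_a,\qquad\|r_a\|_\infty\le C\eta\|u_a\|_\infty .
$$
Let $\perp$ denote the projection onto the orthogonal complement of $\phi_1,\dots,\phi_m$. On that complement, $(\hat\lambda_a+1)R$ has norm at most $1-1/C$ in $L^2(\mu)$. So $\|u_a^\perp\|_2\le C\eta\|u_a\|_\infty$. A fixed power of $R$ maps $L^2$ boundedly to $L^\infty$. Iterating the projected identity therefore gives $\|u_a^\perp\|_\infty\le C\eta\|u_a\|_\infty$.

It follows that $\|u_a\|_\infty\le C\|u_a\|_2$, and the second hypothesis then gives $\|u_a\|_\infty\le C$. Also $\int u_a\,d\mu=O(\eta)$ for $a\ge2$. Thus $(u_2,\dots,u_m)$ is uniformly within $C\eta$ of $O'\Phi$ for a matrix with $|O'O'^T-I|\le C\eta$. Take $O$ to be the orthogonal factor in its polar decomposition.
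\end{proof}

Apply Lemma~\ref{lm:cons} to $u=\psi=H_\tau\phi$ with $\phi$ in the span of $\phi_1,\dots,\phi_m$. By~\eqref{eq:interp} and the min-max principle, $\hat\lambda_m\le\lambda_m+\gamma/2$ when $h_0$ is small. So Lemma~\ref{lm:reg} applies to $u_1,\dots,u_m$.

To verify the first hypothesis of Lemma~\ref{lm:quasi}, split $\psi=H_\tau\psi+\psi'$. By~\eqref{eq:weak}, \eqref{eq:interp} and Lemmas~\ref{lm:reg} and~\ref{lm:cons}, the part $H_\tau\psi$ contributes at most $Ch^2\ell^3\|u_a\|_\infty\|\psi\|_*$. The other part contributes at most
$$
C\|\LL u_a-\hat\lambda_au_a\|_\infty\|\psi'\|_1\le C\ell\,\|u_a\|_\infty\,\tau\|\Delta\psi\|_1 .
$$
The second hypothesis follows from~\eqref{eq:weak} and the same two lemmas. After applying an isometry to $\hat F$ and the centers, which does not change the labels, we obtain
\begin{equation}\label{eq:vec}
\|\hat F-F\|_\infty\le\eta:=Ch^2\ell^3 .
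\end{equation}

\subsection{Step IV: The $K$-means Step}
It is classical that the boundaries of optimal cells carry no mass~\cite{GL}. An exchange argument in the spirit of Hartigan's method~\cite{Hartigan} makes this quantitative, for every distribution.

\begin{lemma}\label{lm:margin}
Let $\nu$ be a probability measure on a Euclidean space with finite second moment. Let $\cc$ minimize $\int\rho_\cc\,d\nu$, and let $V_1,\dots,V_K$ be a partition by nearest center. If $c_i\ne c_j$, then for all $t\ge0$,
$$
\nu\{y\in V_i:\ |y-c_j|^2-|y-c_i|^2\le t\}\le\frac t{|c_i-c_j|^2}.
$$
\end{lemma}

\begin{proof}
Call the set $S$. Optimality gives $\int_{V_l}(y-c_l)\,d\nu=0$ for every $l$. Hence
$$
b:=\int_{V_i\setminus S}(y-c_i)\,d\nu+\int_{V_j\cup S}(y-c_j)\,d\nu=\nu(S)(c_i-c_j).
$$
Reassigning $S$ to $c_j$ raises the cost by at most $t\nu(S)$. Translating both $c_i$ and $c_j$ by $b$ then lowers it by $2|b|^2-|b|^2\nu(V_i\cup V_j)\ge|b|^2$. So $|b|^2\le t\nu(S)$.
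\end{proof}

Let $\Gamma_\cc(y)\ge0$ be the difference between the two smallest of the numbers $|y-c_j|^2$. For every $p\in\PP$ and every optimal $\cc^*$, Lemma~\ref{lm:margin} yields
\begin{equation}\label{eq:margin}
P\big(\Gamma_{\cc^*}(F)\le t\big)\le Ct .
\end{equation}
Suppose that $|\cc-\cc^*|=r$ and $|y'-y|\le\eta$, with all points in a fixed bounded set. If $\Gamma_{\cc^*}(y)>C(r+\eta)$, then the index of the nearest center is the same for $y$ and $y'$, and for $\cc$ and $\cc^*$. Consequently $E=\rho_\cc-\rho_{\cc^*}$ satisfies
\begin{equation}\label{eq:incr}
|E(y')-E(y)|\le C\eta\big(r+\mathbf 1\{\Gamma_{\cc^*}(y)\le C(r+\eta)\}\big).
\end{equation}

The Voronoi cells $V_j(\cc)$, with ties broken by index, and the sets $\{\Gamma_\cc\le t\}$ are Boolean combinations of boundedly many half-spaces. By the Vapnik--Chervonenkis inequality, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:vc}
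\Big|\int f\,\mathbf 1_S(F)\,d(P_n-P)\Big|\le C\sqrt{\log n/n}\le C\eta
\end{equation}
for all these sets $S$, when $f$ is $1$ or a coordinate of $F$. The last inequality uses $d\ge2$. With $\cc^s=\cc^*+s(\cc-\cc^*)$, we have
$$
E(y)=2\int_0^1\sum_j\mathbf 1_{V_j(\cc^s)}(y)\,(c_j^s-y)\cdot(c_j-c_j^*)\,ds .
$$
So $|\int E(F)\,d(P_n-P)|\le C\eta r$.

Now take $\cc=\hat\cc$, which is admissible, and order $\cc^*$ so that $r=\dist(\hat\cc,\cc^*)$. By the choice of $\hat\cc$, $\int E(\hat F)\,dP_n\le0$. Combining this with~\eqref{eq:vec}--\eqref{eq:vc} gives
$$
\kappa(p)\,r^2\le\int E(F)\,dP\le C\eta(r+\eta).
$$
Thus $r\le C\eta/\kappa(p)$. Every mislabeled point satisfies $\Gamma_{\cc^*}(F(x_i))\le C(r+\eta)$. By~\eqref{eq:margin} and~\eqref{eq:vc}, the fraction of such points is at most $C(r+\eta)$. This proves Theorem~\ref{thm:upper}. \qed

\section{Proof of Theorem~\ref{thm:generic}: Stability Is Generic}

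In optimization, generic quadratic growth is obtained from second-order differentiability of the optimal value under linear perturbations of the cost; see, e.g., \cite{DL}. We can perturb only the density. This changes both the measure $P$ and the embedding $F$, and the two effects could cancel. The main work, in Steps II and III, is to exclude such cancellation.

\subsection{Step I: The First Variation}
Fix $p\in\PP$. For a smooth function $v$, small in $C^1$, let $P_v$ have density proportional to $pe^v$. Its operator is $\LL-2\nabla v\cdot\nabla$. Let $\Pi_v$ be the spectral projection of this operator onto its eigenvalues of index $2,\dots,m$, and put $\Pi=\Pi_0$. Let $\Phi_v=\mathcal G_v^{-1/2}\Pi_v\Phi$, where $\mathcal G_v$ is the Gram matrix of $\Pi_v\Phi$ for the perturbed measure $\mu$. This is an orthonormal basis of the perturbed eigenspace.

By the contour integral formula for $\Pi_v$, the map $v\mapsto\Phi_v$ is smooth from a ball of $C^1$ into $C^0$, with bounds uniform over $\PP$. Put $R_a=(\LL-\lambda_a)^{-1}(I-\Pi)$. Differentiating at $v=0$ gives
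\begin{equation}\label{eq:phidot}
\dot\phi_a[v]=2R_a(\nabla v\cdot\nabla\phi_a)-\sum_{b=2}^m\phi_b\int v\,(\phi_a\phi_b-\delta_{ab})\,d\mu .
\end{equation}
For admissible $\cc$, let $\cc(x)$ denote the center with index $g_\cc(x)$, and set $J_\cc(v)=\int|G(\Phi_v)-\cc(x)|^2dP_v$. The assignment $\cc(x)$ is kept fixed as $v$ varies. Then $J_\cc(0)=W(\cc)$, and the derivative at $0$ is
\begin{equation}\label{eq:Jdot}
\dot J_\cc[v]=\int v\,(\rho_\cc(F)-W(\cc))\,dP+2\int(F-\cc(x))\cdot G'(\Phi)\dot\Phi[v]\,dP .
\end{equation}
Given $N$, write $\mathbf j_\cc=(\dot J_\cc[e_i])_{i\le N}\in\R^N$. We say that $p$ has property $(I_N)$ if
$$
\dist(\cc,\cc^*)^2\le N\big(W(\cc)-W(\cc^*)\big)+N|\mathbf j_\cc-\mathbf j_{\cc^*}|^2
$$
for all optimal $\cc^*$ and all admissible $\cc$. For $\theta\in\R^N$, let $p_\theta$ be the density proportional to $p\exp(\sum_{i\le N}\theta_ie_i)$.

\begin{lemma}\label{lm:measure}
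Suppose that $p_\theta\in\PP$ for $|\theta|\le3\theta_0$. Then, for $t>0$,
$$
\big|\{\theta:\ |\theta|\le\theta_0,\ p_\theta\text{ has }(I_N),\ \kappa(p_\theta)<t\}\big|\le Ct ,
$$
where $C$ depends on $N$ and $\theta_0$ but not on $p$.
\end{lemma}

\begin{proof}
Let $V(\theta)$ be the minimal cost for $p_\theta$. Apply the construction above with base density $p_\theta$. For admissible $\cc$ and $|\vartheta|\le1/C$,
\begin{equation}\label{eq:semi}
V(\theta+\vartheta)\le W(\cc)+\mathbf j_\cc\cdot\vartheta+C|\vartheta|^2,\qquad|\mathbf j_\cc|\le C .
\end{equation}
The case $\cc=\cc^*$ shows that $f(\theta)=C|\theta|^2-V(\theta)$ is convex and Lipschitz. So $\Delta f$ is a positive measure of bounded mass on $\{|\theta|\le2\theta_0\}$.

Let $T$ be large. By the weak type maximal inequality, all $|\theta|\le\theta_0$ outside a set of measure $C/T$ satisfy $\Delta f(B(\theta,r))\le Tr^N$ for every $r\le\theta_0$. Fix such a $\theta$, and subtract from $f$ any supporting affine function at $\theta$. The result is nonnegative and convex, and its mean over $B(\theta,r)$ is at most $CTr^2$. Hence so is its supremum over $B(\theta,r/2)$. This means that
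$$
V(\theta+\vartheta)\ge W(\cc^*)+\mathbf j_{\cc^*}\cdot\vartheta-CT|\vartheta|^2\qquad(|\vartheta|\le\theta_0/2).
$$
Compare with~\eqref{eq:semi} at $\vartheta=(\mathbf j_{\cc^*}-\mathbf j_\cc)/(C'T)$, with $C'$ large. We get $|\mathbf j_\cc-\mathbf j_{\cc^*}|^2\le CT(W(\cc)-W(\cc^*))$. If $(I_N)$ holds, then $\kappa(p_\theta)\ge1/(CT)$.
\end{proof}

\subsection{Step II: Cone Points}
Call $z$ a \emph{cone point} of $p$ if, in normal coordinates at $z$,
$$
\log p(x)=\log p(z)+b\cdot x+\beta|x|+o(|x|)\qquad\text{with }\beta\ne0 .
$$

\begin{lemma}\label{lm:cone}
Suppose that the cone points of $p\in\PP$ are dense. Let $\Omega\subset M$ be open and $s>d$. Let $\psi_a\in W^{2,s}_{\rm loc}(\Omega)$, $2\le a\le m$, be such that $\LL\psi_a$ is continuous. Let $S$ be the symmetric part of $\sum_a\nabla\psi_a\otimes\nabla\phi_a$. If
$$
\tr S=f_1/p+f_2\qquad\text{with }f_1,f_2\in C^1(\Omega),
$$
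then $S=0$ and $f_1=0$ on $\Omega$.
\end{lemma}

\begin{proof}
Work in normal coordinates at a cone point $z\in\Omega$. Write $f\simeq f^\circ$ if, as $r\to0$, the functions $r^{-1}f(rx)$ converge locally uniformly to $f^\circ$ after subtraction of suitable affine functions. The limit is unique up to an affine function. Put $\hat x=x/|x|$ and $\Theta=I+\hat x\hat x^T$.

Let $\phi$ be any of the functions $\phi_a,\psi_a$. We claim that
\begin{equation}\label{eq:blow}
\nabla\phi\simeq-\frac{2\beta}{d+1}|x|\,\Theta\,\nabla\phi(z).
\end{equation}
The function $\Delta\phi=-2\nabla\log p\cdot\nabla\phi-\LL\phi$ is locally bounded. By Calder\'on--Zygmund theory~\cite{Stein}, $\nabla^2\phi$ is locally in BMO and $\nabla\phi$ is log-Lipschitz. After subtraction of quadratic polynomials, the functions $r^{-2}\phi(rx)$ are therefore bounded in $W^{2,s}_{\rm loc}(\R^d)$ and precompact in $C^1_{\rm loc}$. Any limit $\phi^\circ$ has its Hessian in $\mathrm{BMO}(\R^d)$. Since $(\nabla\log p)(rx)$ tends weakly to $b+\beta\hat x$, the limit solves
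$$
\Delta\phi^\circ=-2\beta\,\hat x\cdot\nabla\phi(z)+\text{const}.
$$
Now $\Delta(|x|x)=(d+1)\hat x$, and a harmonic function in BMO is constant. So $\phi^\circ=-\frac{2\beta}{d+1}|x|\,x\cdot\nabla\phi(z)$ up to a quadratic polynomial. This proves~\eqref{eq:blow}.

The relation $\simeq$ obeys the Leibniz rule on log-Lipschitz functions, and the metric is Euclidean up to $O(|x|^2)$. Hence
\begin{equation}\label{eq:Sblow}
S\simeq-\frac{2\beta}{d+1}|x|\big(\Theta S(z)+S(z)\Theta\big),\qquad \frac{f_1}p+f_2\simeq-\beta|x|\frac{f_1(z)}{p(z)} .
\end{equation}
An even function that is homogeneous of degree one is affine only if it vanishes. Taking the trace in~\eqref{eq:Sblow}, we thus find
$$
\frac4{d+1}\big(\tr S(z)+\hat x^TS(z)\hat x\big)=\frac{f_1(z)}{p(z)}\qquad\text{for all unit vectors }\hat x .
$$
So $S=\frac{f_1}{4p}I$ at all cone points, and by continuity on all of $\Omega$. In particular, the trace-free part of $S$ vanishes identically. We use~\eqref{eq:Sblow} a second time: the trace-free part of $f_1(z)\Theta$ must vanish. Since $d\ge2$, this forces $f_1(z)=0$, and the lemma follows by density.
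\end{proof}

\begin{lemma}\label{lm:span}
If the cone points of $p\in\PP$ are dense, then $F$ maps no nonempty open set into an affine hyperplane.
\end{lemma}

\begin{proof}
Otherwise $\chi(\Phi)=0$ on an open set, where $\chi(y)=b_0+b\cdot y+b_1\sqrt{1+|y|^2}$ and not all coefficients vanish. If $b_1=0$, we apply polynomials in $\LL$ to isolate one eigenvalue. This produces a nonzero eigenfunction that vanishes on an open set. That contradicts unique continuation for the inequality $|\Delta\phi|\le C(|\nabla\phi|+|\phi|)$~\cite[Section~17.2]{Hormander}.

If $b_1\ne0$, put $\psi_a=(\partial_a\chi)(\Phi)$. Then $\LL\psi_a$ is continuous, and the identity $\LL\chi(\Phi)=0$ reads $\sum_a\nabla\psi_a\cdot\nabla\phi_a=\sum_a\lambda_a\psi_a\phi_a$. The right side is $C^1$. Lemma~\ref{lm:cone} gives $(\nabla\Phi)^T\chi''(\Phi)\nabla\Phi=0$. As $\chi''$ is definite, $\Phi$ is constant on an open set, which the first case excludes.
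\end{proof}

\subsection{Step III: The First Variation Determines the Centers}

\begin{lemma}\label{lm:ident}
If the cone points of $p\in\PP$ are dense, then there are an integer $N$ and an open neighborhood $\UU$ of $p$ in $\PP$, for the uniform norm, such that every element of $\UU$ has $(I_N)$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $p_l\to p$, optimal $\cc_l^*$ and admissible $\cc_l$, with $r_l=\dist(\cc_l,\cc_l^*)=|\cc_l-\cc_l^*|>0$, such that
\begin{equation}\label{eq:contra}
W_l(\cc_l)-W_l(\cc_l^*)=o(r_l^2),\qquad \dot J_{\cc_l}[e_i]-\dot J_{\cc_l^*}[e_i]=o(r_l)\quad\text{for each }i .
\end{equation}
Pass to a subsequence along which $\Phi_l\to\Phi$ in $C^1$, $\cc_l^*\to\cc^*$, $\cc_l\to\cc'$, and $(\cc_l-\cc_l^*)/r_l$ converges. Both $\cc^*$ and $\cc'$ are optimal for $p$. Define
$$
q_l(x)=\frac{\cc_l(x)-\cc_l^*(x)}{r_l},\qquad E_l=\frac{\rho_{\cc_l}(F_l)-\rho_{\cc_l^*}(F_l)}{r_l}=q_l\cdot\big(\cc_l(x)+\cc_l^*(x)-2F_l\big).
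$$
The functions $E_l$ are uniformly bounded. By~\eqref{eq:margin}, the two labelings differ on a set of measure at most $Cr_l$. So $q_l$ is bounded in $L^1$, and we may assume that $G'(\Phi_l)^Tq_l\,dP_l$ converges weakly to a vector of finite signed measures $(\nu_a)_{2\le a\le m}$.

Let $\Omega$ be the open set where $\Gamma_{\cc^*}(F)$ and $\Gamma_{\cc'}(F)$ are both positive. It has full measure by~\eqref{eq:margin}. On $\Omega$, $q_l$ converges locally uniformly to a locally constant function $q$, and $E_l$ converges to
$$
E=q\cdot\big(\cc'(x)+\cc^*(x)-2F\big)\in C^1(\Omega).
$$
In particular, each $\nu_a$ has a continuous density on $\Omega$.

The function $q$ is not identically zero. If $r_l\to0$, its values on the $K$ cells are the components of $\lim(\cc_l-\cc_l^*)/r_l$, which has norm one. Otherwise $\dist(\cc',\cc^*)>0$, so some center of $\cc^*$ is not a center of $\cc'$, and $q\ne0$ on its cell. By Lemma~\ref{lm:span}, we reach a contradiction once we show that $E=0$.

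For fixed smooth $v$, the functions~\eqref{eq:phidot} for $p_l$ converge uniformly to those for $p$. Indeed, they are bounded in $W^{2,s}$, and the equations defining them pass to the limit in divergence form. Also $\int E_l\,dP_l\to0$. So~\eqref{eq:Jdot} and~\eqref{eq:contra} give
\begin{equation}\label{eq:limit}
\int vE\,dP=2\sum_a\int\dot\phi_a[v]\,d\nu_a
\end{equation}
for $v=e_i$, and by density for all smooth $v$.

For $s>d$, the operator $R_a$ maps $L^s$ boundedly to $C^0$. Hence there is $\psi_a\in L^{s/(s-1)}$ with $\int R_af\,d\nu_a=\int f\psi_a\,d\mu$ for all $f\in L^s$. For $f\in C_c^\infty(\Omega)$,
$$
\int\psi_a(\LL-\lambda_a)f\,d\mu=\int(f-\Pi f)\,d\nu_a .
$$
In other words, $\Delta(p^2\psi_a)-\dv(\psi_a\nabla p^2)+\lambda_ap^2\psi_a$ is a continuous function on $\Omega$. Elliptic bootstrapping gives $\psi_a\in W^{1,s}_{\rm loc}(\Omega)$, and then $\psi_a\in W^{2,s}_{\rm loc}(\Omega)$ with $\LL\psi_a$ continuous.

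Insert~\eqref{eq:phidot} in~\eqref{eq:limit}, take $v$ supported in $\Omega$, and use
$$
\int\psi_a\nabla v\cdot\nabla\phi_a\,d\mu=\int v\,(\lambda_a\psi_a\phi_a-\nabla\psi_a\cdot\nabla\phi_a)\,d\mu .
$$
Since $dP=\|p\|_2^2\,p^{-1}d\mu$, we obtain
$$
\sum_a\nabla\psi_a\cdot\nabla\phi_a=-\frac{\|p\|_2^2}4\,\frac Ep+\sum_a\lambda_a\psi_a\phi_a+(\text{a quadratic polynomial in }\Phi)\quad\text{on }\Omega .
$$
The last two terms are $C^1$. Lemma~\ref{lm:cone} gives $E=0$.
\end{proof}

\subsection{Step IV: Almost Sure Stability}
For small $\eps$, the density $p\propto p_0e^{\eps Z}$ is interior for every realization of $Z$. Almost surely the $z_i$ are distinct and dense, and by Rademacher's theorem $p_0$ is differentiable at each of them. By dominated convergence, $Z-2^{-i}|\cdot-z_i|$ is differentiable at $z_i$. So every $z_i$ is a cone point. By Lemma~\ref{lm:ident}, $p$ almost surely has $(I_N)$ for some $N$.

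Fix $N$, and condition on all variables except $\omega_1,\dots,\omega_N$. Cover $[-1,1]^N$ by small balls and let $t\to0$ in Lemma~\ref{lm:measure}. The event that $p$ has $(I_N)$ and $\kappa(p)=0$ has probability zero. A union over $N$ proves Theorem~\ref{thm:generic}. \qed

\section{Proof of Theorem~\ref{thm:lower}: The Lower Bound}

We use a hypercube of alternatives, as in Assouad's method. A bump in the density of width $\delta$ and height of order $\delta$ will displace all the eigenfunctions by the same distance, of order $\delta^2$. The cluster boundary moves with them. We must also keep the alternatives stable and account for the movement of the centers.

\subsection{Step I: The Alternatives}
By the preceding section, some interior density has dense cone points. Let $N$ and $\UU$ be given by Lemma~\ref{lm:ident}. Smooth its logarithm by $H_t$ with $t$ small, and then apply Lemma~\ref{lm:measure}. This gives a smooth, interior, stable density $p^0\in\UU$. In this section constants may depend on $p^0$, but not on $n$ or on the small parameters $\eps$ and $\eta$ introduced below.

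Choose points in two different open cells of the optimal partition of $p^0$, the second outside the cut locus of the first. In geodesic polar coordinates $(t,y)$ about the first point, choose a box $\mathcal B=[t_0,t_1]\times\mathcal Y$ whose two end faces lie in these two cells. Here $\nabla t=\partial_t$, and the $t$-lines are unit speed geodesics. Choose $\theta_0$ so small that, for $|\theta|\le3\theta_0$, the density $p^0_\theta$ is an interior element of $\UU$, and its optimal labelings take two different constant values on fixed neighborhoods of the end faces. This is possible by compactness, since the optimum for $p^0$ is unique up to permutation.

Put $\delta=n^{-1/(d+2)}$ and $s=\eps\delta^2$. Consider four grids of coordinate cubes of side $\delta$, shifted from each other by multiples of $\delta/4$ in $t$. For a cube $Q$ with center $x_Q=(t_Q,y_Q)$, let $Q'$ be the concentric cube of side $\delta/2$. Fix $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ equal to $1$ on $[-\frac14,\frac14]^d$. For each grid, and for signs $\sigma_Q=\pm1$ indexed by its cubes that meet $\mathcal B$, set
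$$
w_Q=s\,(t-t_Q)\,\chi\Big(\frac{x-x_Q}\delta\Big),\qquad w_\sigma=\sum_Q\sigma_Qw_Q,\qquad v_\sigma=-\tfrac12\Delta w_\sigma .
$$
Then $\|\nabla^jw_\sigma\|_\infty\le C_js\delta^{1-j}$. In particular, $\|v_\sigma\|_\infty\le C\eps\delta$ and $\Lip(v_\sigma)\le C\eps$. For small $\eps$ and large $n$, all the densities $p_{\theta,\sigma}\propto p_\theta^0e^{v_\sigma}$ lie in $\UU$.

Apply Lemma~\ref{lm:measure} to $p^0$ and to each $p_{0,\sigma}$, and average over $\sigma$. For some $\kappa_0>0$ independent of $n$ and $\eps$, we find $|\theta|\le\theta_0$ with two properties. First, $\kappa(p_\theta^0)\ge\kappa_0$. Second, for each of the four grids,
\begin{equation}\label{eq:most}
\kappa(p_{\theta,\sigma})\ge\kappa_0\quad\text{for at least nine tenths of the sign vectors }\sigma .
\end{equation}
Fix this $\theta$, and write $p=p_\theta^0$ and $p_\sigma=p_{\theta,\sigma}$. Objects without the index $\sigma$ refer to $p$. The derivatives of $p$ and of its eigenfunctions are bounded independently of $\theta$.

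\subsection{Step II: Displacement of the Partition}
Let $T_\sigma(x)=\exp_x(\nabla w_\sigma)$. On $Q'$ we have $T_\sigma(t,y)=(t+\sigma_Qs,y)$.

\begin{lemma}\label{lm:move}
For large $n$, after applying an isometry to $F_\sigma$, we have $\|F_\sigma-F\circ T_\sigma\|_\infty\le C\eps s$. Moreover, every optimal $\cc_\sigma$ for $p_\sigma$ satisfies $\dist(\cc_\sigma,\cc^*)\le C_1s$.
\end{lemma}

\begin{proof}
Write $w=w_\sigma$ and $u_a=\phi_a+\nabla w\cdot\nabla\phi_a$, so that $u_a=\phi_a\circ T_\sigma+O(s^2)$. We expand
$$
\int(\nabla u_a\cdot\nabla\psi-\lambda_au_a\psi)\,e^{-\Delta w}p^2
$$
in powers of $w$. The term of order zero vanishes. The terms of order two and higher are at most $Cs^2\delta^{-2}\|\psi\|_*=C\eps s\|\psi\|_*$. The linear term is $\int\psi\,\mathcal Dw$, where
$$
\mathcal Dw=-\dv\big(p^2(\nabla(\nabla w\cdot\nabla\phi_a)-\Delta w\,\nabla\phi_a)\big)-\lambda_ap^2(\nabla w\cdot\nabla\phi_a-\phi_a\Delta w).
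$$
The third derivatives of $w$ cancel, so $\mathcal D$ is a second-order operator with smooth coefficients. Thus $(1-\Delta)^{-1}\mathcal D$ has order zero and is bounded on $C^{1/2}$~\cite[Chapter~VI]{Stein}. The linear term is at most $C\|w\|_{C^{1/2}}\|\psi\|_*\le Cs\delta^{1/2}\|\psi\|_*$.

Integration by parts similarly gives $\int u_au_be^{-\Delta w}p^2=\int\phi_a\phi_bp^2+O(\eps s+\delta s)$. The first claim now follows from Lemma~\ref{lm:quasi}, applied to $p_\sigma$.

Let $r=\dist(\cc_\sigma,\cc^*)=|\cc_\sigma-\cc^*|$ and $E=\rho_{\cc_\sigma}-\rho_{\cc^*}$. By~\eqref{eq:incr} and~\eqref{eq:margin}, $\int|E(F_\sigma)-E(F)|\,dP_\sigma\le Cs(r+s)$. Also $\|E(F)\|_\infty\le Cr$, and $\|\nabla(E(F))\|_1\le Cr$ by~\eqref{eq:margin}. Since $dP_\sigma/dP=1-\frac12\Delta w+O(s)$, one integration by parts gives $|\int E(F)\,d(P_\sigma-P)|\le Csr$. As $\int E(F_\sigma)\,dP_\sigma\le0$, we conclude that $\kappa_0r^2\le Cs(r+s)$.
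\end{proof}

The next lemma shows that the displacement changes many labels. It needs no smoothness of the cluster boundary.

\begin{lemma}\label{lm:sets}
For large $n$, one of the four grids has the following property. For every $\cc$ with $|\cc-\cc^*|\le C_1s$, there are sets $S_Q\subset Q'$ on which $g_\cc(t-s,y)\ne g_\cc(t+s,y)$, with
$$
\vol(S_Q)\le Cs\delta^{d-1},\qquad s/C\le\sum_Q\vol(S_Q)\le Cs .
$$
\end{lemma}

\begin{proof}
Let $\mathcal Z=\{\Gamma_{\cc^*}(F)\le C_2s\}$. If $C_2$ is large and $x\notin\mathcal Z$, then every labeling $g_\cc$ under consideration equals $g_{\cc^*}(x)$ on the ball of radius $2s$ about $x$. By~\eqref{eq:margin}, $\vol(\mathcal Z)\le Cs=o(\delta)$.

So for all but a fraction $o(1)$ of the $y\in\mathcal Y$, the $t$-line through $y$ meets $\mathcal Z$ in length less than $\delta/8$. On such a line, some arithmetic progression of step $\delta/8$ crosses $[t_0,t_1]$ and avoids $\mathcal Z$. Its first and last terms have different labels, hence so do two consecutive terms $t'$ and $t'+\delta/8$.

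Let $I_y=[t'-2s,\,t'+\delta/8+2s]$. Along every progression of step $2s$, the label $g_\cc$ changes inside $I_y$. Therefore $\{t\in I_y:g_\cc(t-s,y)\ne g_\cc(t+s,y)\}$ meets every residue class modulo $2s$, and has length at least $2s$.

The interval $I_y$ does not depend on $\cc$ and is shorter than $\delta/4$. By the pigeonhole principle, for one of the grids, $I_y\times\{y\}$ lies in an inner cube $Q'$ for a fraction at least $2^{-d-2}$ of the $y$. On each of these lines, keep the first $2s$ units of length of the disagreement set inside the inner cubes. This defines the sets $S_Q$.
\end{proof}

\subsection{Step III: The Signs Cannot Be Recovered}
Use the grid of Lemma~\ref{lm:sets}, and draw $\sigma$ uniformly. Generate a Poisson process of intensity $2n\,pe^{v_\sigma}$ and list its points in random order. With probability $1-o(1)$ there are at least $n$ points, and the first $n$ then form a sample from $p_\sigma$. Let $\hat g$ be any labeling computed from them. Given the whole list, the signs $\sigma_Q$ are independent, because the bumps have disjoint supports.

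Put $v_Q=-\frac12\Delta w_Q$. The posterior log-odds of $\sigma_Q$ are
$$
\Lambda_Q=2\sum_xv_Q(x)-4n\int p\sinh v_Q ,
$$
where the sum runs over the process. Under either sign, the mean and variance of $\Lambda_Q$ are $O(n\int v_Q^2)=O(\eps^2)$. Adding one point changes $\Lambda_Q$ by $O(\delta)$.

Fix $\cc$ as in Lemma~\ref{lm:sets} and a permutation $\varsigma$ of the labels. Let $n_Q$ be the number of sample points in $S_Q$. Since $ns=\eps\delta^{-d}\to\infty$ and $d\ge2$, with probability $1-o(1)$,
$$
\sum_Qn_Q\ge ns/C,\qquad \sum_Qn_Q^2=o\big((ns)^2\big).
$$
By Mecke's formula and Chebyshev's inequality, $\sum_Qn_Q\mathbf 1\{|\Lambda_Q|>1\}$ has expectation at most $C\eps^2ns$. So, except with probability $C\eps^2+o(1)$, the cubes with $|\Lambda_Q|\le1$ carry at least half of $\sum_Qn_Q$.

In such a cube, each sign has posterior probability at least $1/4$. For one of the two signs, $\hat g$ disagrees with $\varsigma\circ g_\cc\circ T_\sigma$ on at least $n_Q/2$ points. By conditional independence and Chebyshev's inequality, there is a constant $\alpha_1>0$ such that
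\begin{equation}\label{eq:many}
\#\{i\le n:\hat g_i\ne\varsigma(g_\cc(T_\sigma x_i))\}\ge\alpha_1ns ,
\end{equation}
except with probability $C\eps^2+o(1)$.

Let $\mathcal N$ be an $\eta s$-net of $\{\cc:|\cc-\cc^*|\le C_1s\}$. Its size can be bounded independently of $n$ and $\eps$. By Lemma~\ref{lm:move}, a suitably ordered optimal $\cc_\sigma$ lies within $\eta s$ of some $\cc\in\mathcal N$. The corresponding optimal labeling for $p_\sigma$ differs from $g_\cc\circ T_\sigma$ only where $\Gamma_{\cc_\sigma}(F_\sigma)\le C(\eta+\eps)s$. By~\eqref{eq:margin} for $p_\sigma$, this set contains at most $C_3(\eta+\eps)ns$ sample points, with probability $1-o(1)$.

Choose $\eta=\alpha_1/(4C_3)$. Then choose $\eps\le\eta$ so small that~\eqref{eq:many} holds for all $\cc\in\mathcal N$ and all $\varsigma$ simultaneously, with probability at least $9/10-o(1)$. By~\eqref{eq:most}, with probability at least $4/5-o(1)$ over $\sigma$ and the sample,
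$$
\kappa(p_\sigma)\ge\kappa_0\qquad\text{and}\qquad\err_{p_\sigma}(\hat g)\ge\frac{\alpha_1s}2=\frac{\alpha_1\eps}2\,n^{-2/(d+2)} .
$$
For some $\sigma$, the conditional probability of this event is at least $1/2$. This proves Theorem~\ref{thm:lower}. \qed

\section{Conclusion}

The convergence rate of spectral clustering, asked for in~\cite{Wang}, is $n^{-2/(d+2)}$ up to logarithms in the worst case over uniformly stable Lipschitz densities. The standard algorithm is minimax optimal to that accuracy. For a generic density, the $K$-means step loses only a constant factor relative to our bound on the eigenvectors.

Several questions remain. We do not know the correct power of the logarithm, or the sharp dependence on $\kappa(p)$. We have analyzed the global minimizer of the $K$-means cost, and not the local minimizers found by Lloyd's iteration. The algorithm displayed in~\cite{Wang} discards the first eigenvector before normalizing the rows; that embedding is singular where $\Phi=0$ and is not covered here. Finally, it would be interesting to know which graph constructions give optimal partitions for smoother densities.

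\end{document}
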